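\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Pp{\mathbb{P}}
\newcommand\mS{\mathcal{S}}
\newcommand\mE{\mathcal{E}}
\newcommand\mF{\mathcal{F}}
\newcommand\mG{\mathcal{G}}
\newcommand\OO{\mathcal{O}}
\newcommand\one{\mathbf{1}}
\newcommand\gaff{\gamma_{\mathrm{aff}}}
\newcommand\glog{\gamma_{\log}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Learning Pure Equilibria in Polynomial Time\\ by Perturbed Replicator-Like Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bournez and Cohen studied a stochastic distributed algorithm in which a player stores only a probability vector and observes only her own cost. Their main theorem states that, in a game with a multiaffine Lyapunov function $F$, it reaches an $\epsilon$-Nash equilibrium in expected time $\OO(F(Q(0))/\epsilon)$. We analyse the same algorithm, with suitably chosen parameters, without any Lyapunov function on mixed strategies. In every game with no improvement cycle, hence in every Lyapunov game and every ordinal potential game, the expected time is $\OO(\log(1/\epsilon))$. This order is optimal, and the dependence on the game is an explicit polynomial in its parameters. In symmetric congestion games with bounded jumps, the time is polynomial in the numbers of players and strategies, the jump bound, $1/\epsilon$ and the \emph{logarithm} of the largest cost. This proves the closing conjecture of Bournez and Cohen for symmetric games. In both cases the players spend most of their time near pure equilibria, exact or approximate. The proof rests on a fact valid in all finite games: the algorithm satisfies an exact discrete form of Liouville's theorem, which brings all the players simultaneously close to pure strategies in polynomial time.
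\end{abstract}

\section{Introduction}

Picture commuters who draw a route at random every morning, see how long their own trip takes, and make that route slightly more likely, the more so the shorter the trip was. They keep no statistics, exchange no messages, and never learn what another route would have cost. We ask how long such a population needs to settle at an equilibrium.

Bournez and Cohen \cite{BC} approached this question through the mean-field limit of the process, which is a replicator equation. When that equation has a multiaffine Lyapunov function, the function is nearly a supermartingale of the stochastic algorithm, and they derive a time bound proportional to its initial value. This value can be exponential in the size of the game. They conjectured that polynomially many steps suffice in congestion games with bounded jumps.

We follow a different route. We show that the sampling noise drives the players to a pure profile in any game. From there, if mutations are rare enough, the players change strategy one at a time, and with high probability only to their advantage. Both statements hold with polynomial parameters, so a potential on pure profiles is all that is needed.

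\medskip\noindent\textbf{Game theory framework.}
There are $n$ players. Player $i$ has a set $\mS_i$ of at most $m$ pure strategies, where $m\ge2$, and we put $N=nm$. A \emph{state} is a profile $Q=(q_1,\dots,q_n)$ of mixed strategies, and $K$ is the set of states. Strategy $\ell$ is identified with the unit vector $e_\ell$, so that the pure profiles $s\in\mS=\prod_i\mS_i$ are the \emph{corners} of $K$. We use the distance
\[
d(Q,Q')=\sum_i\tfrac12\|q_i-q_i'\|_1,\qquad\text{so that}\qquad d(Q,s)=\sum_i(1-q_{i,s_i}).
\]
When $s$ is played, player $i$ receives a random cost $r_i\in[1,M]$, with $M\ge3$, whose law depends on $s$ only. Its mean $c_i(s)$ is extended multilinearly to $K$. As in \cite{BC}, approximation is relative: $Q$ is an \emph{$\epsilon$-Nash equilibrium} if $c_i(e_\ell,Q_{-i})\ge(1-\epsilon)c_i(Q)$ for all $i$ and $\ell$. Throughout, $0<\epsilon\le1$ and logarithms are natural.

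A \emph{move} of player $i$ leads from a corner $s$ to a corner $s'=(\ell,s_{-i})\ne s$. It \emph{saves} $c_i(s)-c_i(s')$, and it is \emph{improving} if this number is positive.

\medskip\noindent\textbf{Congestion games.}
In a \emph{congestion game} \cite{Ros}, strategies are sets of resources and $c_i(s)=\sum_{r\in s_i}C_r(n_r(s))$. Here $n_r(s)$ counts the users of $r$, and $C_r$ is non-negative and non-decreasing. Costs are deterministic in these games. The game is \emph{symmetric} if the sets $\mS_i$ coincide. It has \emph{$\lambda$-bounded jumps}, for $\lambda\ge1$, if $C_r(x+1)\le\lambda C_r(x)$ for all $r$ and $1\le x<n$. It is a \emph{singleton} game if every strategy is a single resource, as in load balancing with unit weights.

\medskip\noindent\textbf{Ordinal, potential and Lyapunov games.}
A function $\phi:\mS\to\R$ is an \emph{exact potential} if every move lowers $\phi$ by the amount it saves. It is an \emph{ordinal potential} if these two amounts always have the same sign \cite{MS}. A congestion game has the exact potential $\phi(s)=\sum_r\sum_{x=1}^{n_r(s)}C_r(x)$ \cite{Ros}. A game is a \emph{Lyapunov game} \cite{BC} if some $\mathcal C^1$ function $F\ge0$ on $K$ has a negative derivative along the replicator equation
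\begin{equation}\label{eq:rep}
\dot q_{i,\ell}=q_{i,\ell}\bigl(c_i(Q)-c_i(e_\ell,Q_{-i})\bigr)
\end{equation}
at every non-stationary point.

\section{The Stochastic Learning Algorithm}

\textbf{Perturbed replicator-like dynamics.}
The parameters are a step $b$, a mutation rate $\kappa$, and a decreasing reward map $\gamma:[1,M]\to[\frac12,1]$.

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
The initial state $Q(0)\in K$ is arbitrary. In round $t=0,1,2,\dots$:
\begin{itemize}
\item Every player $i$ independently draws a strategy $a_i$ from $q_i(t)$ and receives her cost $r_i$.
\item One player $i$ is selected uniformly at random, and only she updates.
\begin{itemize}
\item With probability $1-\kappa$ (\emph{reinforcement}): $q_i(t+1)=q_i(t)+b\,\gamma(r_i)\,(e_{a_i}-q_i(t))$.
\item With probability $\kappa$ (\emph{mutation}): $q_i(t+1)=q_i(t)+b^2(e_\ell-q_i(t))$, with $\ell$ uniform in $\mS_i$.
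\end{itemize}
\end{itemize}
\end{minipage}}

\medskip
This is the perturbed replicator-like dynamic of \cite{BC}, with $p_i=1/n$ and $\alpha=1-\kappa$ in their notation, and with their optional $\OO(b)$ term set to zero. We shall use two reward maps:\footnote{In \cite{BC} the reward map $\gamma_0$ may take any values in $[0,1]$, and the Lyapunov property refers to the game defined by the expected rewards. That setting is covered by regarding $2-\gamma_0(r_i)$ as the cost and applying $\gaff$ to it.}
\[
\gaff(r)=1-\frac r{2M},\qquad \glog(r)=1-\frac{\log r}{2\log M}.
\]
The \emph{gain} of a move of player $i$ from $s$ to $s'$ is $\E[\gamma(r_i)\mid s']-\E[\gamma(r_i)\mid s]$. We write $T(\epsilon)$ for the expected number of rounds until $Q(t)$ is an $\epsilon$-Nash equilibrium, from the worst initial state.

\medskip\noindent\textbf{Results.}
Theorem 5 of \cite{BC} concerns games with a multiaffine Lyapunov function $F$. It states a time bound $\OO(F(Q(0))/\epsilon)$ for $b=\OO(\epsilon)$, with a hidden constant that depends on the game. Our main result, Theorem~\ref{th:main}, improves on it in four ways.

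\begin{enumerate}
\item \emph{The class of games.} It applies to every game with no cycle of improving moves. This includes all Lyapunov games, multiaffine or not, and all ordinal potential games.

\item \emph{The dependence on $\epsilon$.} Suppose that improvement paths have at most $H$ moves and that each improving move saves at least $\rho$. With a step $b$ independent of $\epsilon$ (Corollary~\ref{cor:ordinal}),
\[
T(\epsilon)\le\mathrm{poly}(n,m,H,M/\rho)\cdot\log(M/\epsilon).
\]

\item \emph{The dependence on the potential.} In symmetric congestion games with $\lambda$-bounded jumps the potential can be of order $nM$, and yet (Corollary~\ref{cor:congestion})
\[
T(\epsilon)\le\mathrm{poly}(n,m,\lambda,1/\epsilon,\log M).
\]
This is the conjecture that closes \cite{BC}, in the symmetric setting of the theorem of Chien and Sinclair \cite{CS} that motivates it. Singleton games need neither symmetry nor bounded jumps.

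\item \emph{The conclusion.} In every sufficiently long window of time, the state is close to a \emph{pure} exact or approximate equilibrium for an expected fraction $1-\delta$ of the rounds. The cost is polynomial in $1/\delta$.
\end{enumerate}

Two statements of \cite{BC} need correction, and we use no result of that paper. An ordinal potential game need not be a Lyapunov game (Proposition~\ref{prop:classes}), contrary to their Theorem~4, so their argument does not cover these games. Also, if time is counted in rounds, a step $b=\OO(\epsilon)$ cannot give $T(\epsilon)=\OO(1/\epsilon)$ (Proposition~\ref{prop:lower}). Their bound may instead be read in the rescaled time $bt$, in which case it allows at least order $1/\epsilon^2$ rounds.

Our results require $b$ and $\kappa$ to be tuned using bounds on the parameters of the game. They are polynomial in the number $m$ of strategies, which may be much larger than the number of resources.

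\medskip\noindent\textbf{Related work.}
The reinforcement step is the linear reward-inaction rule, also known as Cross learning \cite{Cross}. Its link with the replicator equation is established in \cite{SPT,BS}. Bounding its absorption probabilities by exponential functions, as we do in Section~\ref{sec:edge}, is Norman's method \cite{Norman}.

The idea that rare mutations reduce a process to a chain on pure profiles is classical. See Fudenberg and Imhof \cite{FI} for imitation processes, and Chasparis \cite{Ch1} for perturbed learning automata, which is the closest model to ours. Payoff-based rules for weakly acyclic games are studied in \cite{MYAS,Ch2}. These results are limit statements and give no polynomial time bound. Rates for another rule are given in \cite{HZCL}; they involve the product of the exploration rates of all the players.

Polynomial bounds under bandit or semi-bandit feedback are known for other algorithms, based on coordinate ascent \cite{SMB} or on gradient estimates \cite{Cui,Dadi,Ete}. Michou, Kontalexi and Fotakis \cite{MKF} obtain last-iterate rates to a mixed equilibrium of a symmetric congestion game when loads are observed. These works use an exact or nearly exact potential, and they measure additive error, so their bounds for relative error are polynomial in $M$. On the other hand, several of them have a better worst-case exponent in $1/\epsilon$ than ours on exact potential games, and several handle exponentially many strategies.

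Chien and Sinclair \cite{CS} obtained a logarithmic dependence on $M$ for players who know the costs of their alternatives and move only when they save a fraction $\epsilon$ of their cost. We reuse their combinatorial argument, and that of \cite{Ieong} for singleton games. Skopalik and V\"ocking \cite{SV} showed that the theorem of \cite{CS} fails without symmetry.

The multipopulation replicator equation preserves a volume \cite{EA}. Exit times of diffusions can be bounded uniformly over incompressible drifts \cite{BKNR}. Section~\ref{sec:general} carries these two ideas over to the discrete algorithm. For a different, continuous-time model, Cauvin, Legacci and Mertikopoulos \cite{CLM} prove that in any game noise brings each player close to a pure strategy. For exponential weights their time bound is exponential in the inverse accuracy, and it concerns one player at a time. The bound of Theorem~\ref{th:corner} is polylogarithmic in the inverse accuracy and concerns all players at once.

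\section{General Games: Reaching a Corner}\label{sec:general}

From now on, constants in $\OO(\cdot)$ are absolute unless stated otherwise, and $\mF_t$ denotes the history before round $t$. In this section and the next, the game is arbitrary, $0<b\le\frac14$ and $0\le\kappa\le\frac12$.

\begin{theorem}\label{th:corner}
Let $0<\eta\le b/N$. There is an integer $T_0=\OO(N^2b^{-2}\log^3(1/\eta))$, depending only on $n,m,b,\eta$, such that in every game and from every initial state
\[
\Pp\bigl(d(Q(T_0),\mS)>\eta\bigr)=\OO(\eta+n\kappa bT_0).
\]
\end{theorem}

The proof compares $Q$ with a process $X$ that ignores mutations. The two processes share the selected player and the type of each round. We say that they use \emph{coupled draws} if their profiles $a$ and $a'$ are drawn with independent pairs $(a_i,a_i')$ satisfying $\Pp(a_i\ne a'_i)=\frac12\|q_i-x_i\|_1$, and if they receive the same costs whenever $a=a'$. Then $\Pp(a\neq a')\le d(Q,X)$.

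When the same reinforcement is applied to $q_i$ and $x_i$, their distance is multiplied by $1-b\gamma(r_i)\le1-b/2$. A mutation of $q_i$ adds at most $b^2$ to it. Accordingly, let $Z_i(0)=0$, multiply $Z_i$ by $1-b/2$ at each reinforcement of player $i$, and add $b^2$ at each of her mutations. Put $Z=\sum_iZ_i$.

\begin{lemma}\label{lem:Z}
We have $\E[Z(t+1)-Z(t)\mid\mF_t]\le-\frac b{4n}Z(t)+\kappa b^2$ and $\E Z(t)\le4n\kappa b$. If $n\kappa\le b$, then $\E Z(t)^2\le36n\kappa b^3$.
\end{lemma}

\begin{proof}
Each player reinforces with probability $(1-\kappa)/n\ge1/(2n)$. This gives the first inequality, and the second follows by induction. A reinforcement of $i$ lowers $Z^2$ by at least $bZZ_i/2$, and a mutation raises it by $2b^2Z+b^4$. Hence
\[
\E Z(t+1)^2\le\Bigl(1-\frac b{4n}\Bigr)\E Z(t)^2+\kappa(8n\kappa b^3+b^4).
\]
The last term is at most $9\kappa b^4$, and induction concludes.
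\end{proof}

\begin{lemma}\label{lem:settle}
Let $s$ be a corner, $0<\eta\le\frac12$ and $h=\lceil2nb^{-1}\log(1/\eta)\rceil$. Then
\[
\Pp\bigl(d(Q(h),s)>\eta\bigr)\le\kappa h+3\,d(Q(0),s)/b.
\]
\end{lemma}

\begin{proof}
Let $\mG_t$ be the event that in each round before $t$ the selected player $i$ reinforces $s_i$. Put $u_t=\E[d(Q(t),s)\one_{\mG_t}]$. Then $u_{t+1}\le(1-\frac b{2n})u_t$ and $\Pp(\mG_t\setminus\mG_{t+1})\le\kappa+u_t/n$. So $\mG_h$ fails with probability at most $\kappa h+2u_0/b$. By Markov's inequality, $\Pp(\mG_h,\ d(Q(h),s)>\eta)\le u_h/\eta\le u_0$.
\end{proof}

In the \emph{mutation-free dynamic}, nothing happens in a mutation round. This dynamic preserves supports. Fix supports $A_i\subseteq\mS_i$, and let $\Omega$ be the set of states with exactly these supports. The transition kernel on $\Omega$ is
\begin{equation}\label{eq:kernel}
P=\kappa I+\frac{1-\kappa}n\sum_i\sum_{\ell\in A_i}q_{i,\ell}P_{i,\ell},
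\end{equation}
where under $P_{i,\ell}$ player $i$ plays $\ell$ against a draw from $Q_{-i}$ and reinforces it. Consider on $\Omega$ the $\sigma$-finite measures
\[
\mu=\bigotimes_i\frac{dq_i}{\prod_{j\in A_i}q_{i,j}},\qquad \mu_{i,\ell}=q_{i,\ell}\,\mu.
\]
Here $dq_i$ is Lebesgue measure in any $|A_i|-1$ of the coordinates, and a unit mass if $|A_i|=1$. Choose a reference strategy $\ell_i\in A_i$ for each $i$. In the \emph{logarithmic coordinates} $y_{i,j}=\log(q_{i,j}/q_{i,\ell_i})$, $j\in A_i\setminus\{\ell_i\}$, the measure $\mu$ is Lebesgue measure, because the Jacobian of $y_i\mapsto q_i$ is $\prod_{j\in A_i}q_{i,j}$. The key observation is the following discrete form of Liouville's theorem.

\begin{lemma}\label{lem:liouville}
In every game, $\mu_{i,\ell}P_{i,\ell}\le\mu_{i,\ell}$ for all $i$ and $\ell\in A_i$. Consequently $\mu P\le\mu$.
\end{lemma}

\begin{proof}
Fix $Q_{-i}$, which $P_{i,\ell}$ does not change. The law of $\beta=b\gamma(r_i)$ depends on $\ell$ and $Q_{-i}$ but not on $q_i$, so we may fix $\beta$ too. Use the coordinates $q_{i,j}$, $j\in A_i\setminus\{\ell\}$. In them, the $i$th factor of $\mu_{i,\ell}$ is $\prod_jdq_{i,j}/q_{i,j}$, restricted to $\{\sum_jq_{i,j}<1\}$, and the update is multiplication by $1-\beta$. This map preserves $\prod_jdq_{i,j}/q_{i,j}$ on the positive orthant and sends the region into itself, which proves the first claim. The second follows from \eqref{eq:kernel} and $\sum_\ell\mu_{i,\ell}=\mu$.
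\end{proof}

For a threshold $0<\theta<\frac12$, put
\begin{equation}\label{eq:k}
\Lambda=\log(1/\theta),\qquad k=\lceil2\Lambda/b\rceil,\qquad\text{so that}\quad(1-b/2)^k\le\theta.
\end{equation}
To \emph{shake} a state is to add independent uniform variables on $[0,\theta]$ to its logarithmic coordinates. Every $q_{i,j}$ is then multiplied by at least $e^{-\theta}$, so the state moves by at most $n\theta$. Shaking is only a device of the analysis.

\begin{lemma}\label{lem:exit}
Let $T_1=\lceil8Nk^2\Lambda\rceil$. Shake a state that is not a corner, and run the mutation-free dynamic. With probability at least $1-2\theta$, some positive coordinate is at most $\theta$ at some time $t<T_1$.
\end{lemma}

\begin{proof}
Let $\Omega$ correspond to the supports of the state. Let $a\ge1$ be the number of players with $|A_i|\ge2$, so that $\dim\Omega\le am-1$. Let $\Omega_\theta\subset\Omega$ be the set where all positive coordinates exceed $\theta$, and let $\tau\ge0$ be the first time outside $\Omega_\theta$. Note that $\mu(\Omega_\theta)\le(2\Lambda)^{\dim\Omega}$.

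By Lemma~\ref{lem:liouville} and Jensen's inequality, $P$ is a contraction of $L^2(\mu)$. Let $f\in L^2(\mu)$ vanish outside $\Omega_\theta$, and put
\[
\mathcal D_{i,\ell}=\iint(f(x)-f(x'))^2\,\mu_{i,\ell}(dx)\,P_{i,\ell}(x,dx').
\]
Expanding the square and using $\mu P\le\mu$ gives
\begin{equation}\label{eq:dirichlet}
2\langle f,f-Pf\rangle\ge\iint(f(x)-f(x'))^2\mu(dx)P(x,dx')\ge\frac1{2n}\sum_{i,\ell}\mathcal D_{i,\ell}.
\end{equation}
Suppose $|A_i|\ge2$, and let $(\xi_j)$ be a chain with kernel $P_{i,\ell}$. After $k$ steps all the coordinates of player $i$ other than $\ell$ are at most $\theta$. Thus $f(\xi_k)=0$, and $f(\xi_0)^2\le k\sum_{j<k}(f(\xi_j)-f(\xi_{j+1}))^2$. Take expectations and integrate $\xi_0$ against $\mu_{i,\ell}$. Since $\mu_{i,\ell}P_{i,\ell}^j\le\mu_{i,\ell}$, we get $\int f^2d\mu_{i,\ell}\le k^2\mathcal D_{i,\ell}$. Summing over $\ell$ and over these $a$ players, we obtain from \eqref{eq:dirichlet}
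\[
\langle f,f-Pf\rangle\ge\nu\|f\|^2,\qquad\nu=\frac a{4nk^2}.
\]

Let $\hat Pf=\one_{\Omega_\theta}Pf$, an operator on $L^2(\Omega_\theta,\mu)$. Differentiating $\|e^{u(\hat P-I)}f\|^2$ in $u$ shows that $\|e^{u(\hat P-I)}\|\le e^{-\nu u}$. Take $u=4Nk^2\Lambda$, so that $e^{-\nu u}=\theta^{am}$, and let $\Pi$ be an independent Poisson variable of mean $u$. For $x\in\Omega_\theta$ we have $\Pp_x(\tau>\Pi)=(e^{u(\hat P-I)}\one_{\Omega_\theta})(x)$. The shaken state is $\mu$-uniform on a set of measure $\theta^{\dim\Omega}$. By the Cauchy--Schwarz inequality and $2\Lambda\le1/\theta$,
\[
\Pp(\tau>\Pi)\le(2\Lambda/\theta)^{(\dim\Omega)/2}\,\theta^{am}\le\theta^{am-\dim\Omega}\le\theta.
\]
Finally, $\Pp(\tau>\Pi)\ge\Pp(\tau\ge T_1)\Pp(\Pi<T_1)$, and $\Pp(\Pi<T_1)\ge\frac12$ by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:corner}]
Take $\theta=\eta^6$ and $T'=NT_1$. Then $T'=\OO(N^2b^{-2}\log^3(1/\eta))=\OO(\eta^{-3})$. Start a mutation-free process $X$ at $Q(0)$, use coupled draws, and divide the first $T'$ rounds into $N$ stages of length $T_1$. In each stage that does not start at a corner, modify $X$ as follows. Shake it at the start of the stage. At the first time in the stage at which a positive coordinate is at most $\theta$, set one such coordinate to zero and renormalise; this moves $X$ by at most $\theta$.

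There are at most $N$ coordinates to remove. By Lemma~\ref{lem:exit}, $X(T')$ is a corner except with probability $2N\theta$.

All the modifications together move $X$ by at most $2nN\theta\le\eta^4$. As long as the draws have agreed, we therefore have $d(Q(t),X(t))\le Z(t)+\eta^4$. By Lemma~\ref{lem:Z}, the draws disagree before time $T'$ with probability at most $T'(4n\kappa b+\eta^4)=\OO(n\kappa bT'+\eta)$.

Outside these two events, $Q(T')$ is within $Z(T')+\eta^4$ of a corner. Apply Lemma~\ref{lem:settle} at time $T'$, and put $T_0=T'+h$. The additional error probability is at most $\kappa h+12n\kappa+3\eta^3$. Since $h\le nbT'$ and $bT'\ge1$, this is also $\OO(n\kappa bT'+\eta)$. Since $h\le T'$, the time $T_0$ has the stated order.
\end{proof}

\section{Replicator-Like Dynamics Along an Edge}\label{sec:edge}

We next study one attempt to leave a corner. Fix a move of player $i$ from $s$ to $s'=(\ell,s_{-i})$, of gain $\Gamma\in[-\frac12,\frac12]$. On the edge from $s$ to $s'$, let $x$ be the probability of $\ell$. A reinforcement of player $i$, called a \emph{step} below, acts by
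\[
x\mapsto\begin{cases}x+bR'(1-x)&\text{with probability }x,\\ x-bRx&\text{with probability }1-x,\end{cases}
\]
where the rewards $R,R'\in[\frac12,1]$ have fixed laws and $\E R'-\E R=\Gamma$.

Let $0<\theta\le b/4$, with $\Lambda$ and $k$ as in \eqref{eq:k}. An \emph{excursion} is this chain, started at some $x_0\in[b/2,b]$ and stopped at the first step $\tau$ with $x_\tau\notin(\theta,1-\theta)$. It \emph{succeeds} if $x_\tau\ge1-\theta$. Let $\pi$ be the probability of success.

\begin{lemma}\label{lem:edge}
\emph{(i)} $\pi\le36\max(\Gamma,0)+3b$.\quad
\emph{(ii)} If $\Gamma>0$, then $\pi\ge\Gamma/5$.\quad
\emph{(iii)} $\E\tau=\OO(\Lambda/b)$, uniformly in $\Gamma$.
\end{lemma}

\begin{proof}
From any point of $(\theta,1-\theta)$, the excursion ends within $k$ steps with probability at least $\theta^k$. So $\E\tau<\infty$, and Proposition~\ref{prop:dynkin}(i) applies to bounded functions of $x_t$.

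Put $w=x(1-x)$. The increment $\xi$ at $x$ satisfies $|\xi|\le b$, $\E\xi=b\Gamma w$ and $b^2w/4\le\E\xi^2\le b^2w$. For $|u|\le1$ we have $u^2/3\le e^u-1-u\le u^2$. Hence, for $0<|\zeta|\le1/b$,
\begin{equation}\label{eq:exp}
\E e^{\zeta\xi}-1=\zeta b\,w\,(\Gamma+v\zeta b)\qquad\text{for some }v=v(x,\zeta)\in[\tfrac1{12},1].
\end{equation}

(i) Let $u=12\max(\Gamma,0)+b$. We may assume $u\le1$. By \eqref{eq:exp} with $\zeta=-u/b$, the process $1-e^{-ux_t/b}$ is a non-negative supermartingale. Its initial value is at most $u$, and on success its final value is at least $1-e^{-1/2}>\frac13$. So $\pi\le3u$.

(ii) By \eqref{eq:exp} with $\zeta=-\Gamma/b$, the process $e^{-\Gamma x_t/b}$ is a supermartingale. Thus $(1-\pi)e^{-\Gamma\theta/b}\le e^{-\Gamma/2}$, and $\pi\ge1-e^{-\Gamma/4}\ge\Gamma/5$.

(iii) Fix $y\in[b,1]$. Choose $\omega\in\{1/y,\,1/(50y)\}$ such that $|\Gamma|/(\omega b)\notin[\frac1{24},2]$; one of the two values works because $50>48$. For each of $\zeta=\omega$ and $\zeta=-\omega$, the factor $\Gamma+v\zeta b$ then has a sign independent of $v\in[\frac1{12},1]$, and its absolute value is at least $(|\Gamma|+\omega b)/25$.

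Let $f(x)$ be $e^{-\omega x}$ or $e^{-\omega(1-x)}$. On $[0,1]$ it is $\omega$-Lipschitz, with values in $[0,1]$. If the excursion does not succeed, then $|x_\tau-x_0|\le b$. By \eqref{eq:exp}, part (i) and $\omega\ge1/50$,
\[
\frac{\omega b(|\Gamma|+\omega b)}{25}\,\E\sum_{t<\tau}f(x_t)w_t
\le|\E f(x_\tau)-f(x_0)|\le\pi+\omega b\le151(|\Gamma|+\omega b).
\]
So $\E\sum_{t<\tau}f(x_t)w_t=\OO(y/b)$. Put $z=\min(x,1-x)\le2w$. When $z\le y$, one of the two functions $f$ is at least $1/e$. Therefore
\begin{equation}\label{eq:occupation}
\E\sum_{t<\tau}z_t\one_{\{z_t\le y\}}=\OO(y/b)\qquad(b\le y\le1).
\end{equation}
In particular, the expected number of steps taken from $z\in(y/2,y]$ is $\OO(1/b)$. Taking $y=2b,4b,\dots$ shows that the expected number of steps taken from $z>b$ is $\OO(b^{-1}\log(1/b))$.

Call a step taken from $z\le b$ \emph{rare} if the less likely strategy is drawn, which has probability $z$. By \eqref{eq:occupation} with $y=b$, the expected number of rare steps is $\OO(1)$. Any other step from $z\le b$ multiplies $z$ by at most $1-b/2$. The steps taken from $z\le b$ thus form blocks of at most $k$ consecutive steps, each ended by a rare step or by the end of the excursion. The expected number of these steps is $\OO(k)=\OO(\Lambda/b)$.
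\end{proof}

\section{Lyapunov Games, Ordinal and Congestion Games}

We first locate the games of \cite{BC} among those that we treat.

\begin{proposition}\label{prop:classes}
Lyapunov games and ordinal potential games have no cycle of improving moves. Some ordinal potential games are not Lyapunov games.
\end{proposition}

\begin{proof}
An improving move lowers an ordinal potential. It also lowers a Lyapunov function, because the corresponding open edge is an orbit of \eqref{eq:rep}, run in the direction of the move.

For the second claim, take four players with $s_i\in\{-1,1\}$ and
\[
c_1=4+s_1s_2(2s_3+1),\qquad c_2=4+s_1s_2(2s_3-1),\qquad c_3=c_4=4+s_3s_4.
\]
The function $\phi=s_1s_2s_3+2s_3s_4$ is an ordinal potential. Indeed, $2s_3\pm1$ has the sign of $s_3$, and the second term of $\phi$ decides the sign of the change when player 3 or 4 moves. Put $x_i=\E s_i$. The set $x_3=x_4=0$ is invariant under \eqref{eq:rep}, and on it
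\[
\dot x_1=-(1-x_1^2)x_2,\qquad\dot x_2=(1-x_2^2)x_1.
\]
The level curves of $(1-x_1^2)(1-x_2^2)$ at levels in $(0,1)$ are non-stationary periodic orbits. Hence there is no Lyapunov function.
\end{proof}

Our replacement for a Lyapunov function involves pure profiles only.

\begin{definition}[Descent]
Let $\mE\subseteq\mS$, $L\ge1$ and $0<\Delta\le\frac12$. An \emph{$(L,\Delta)$-descent to $\mE$} is a function $\Phi:\mS\to[0,L]$ such that
\begin{itemize}
\item no move of positive gain increases $\Phi$;
\item from every $s\notin\mE$, some move of gain at least $\Delta$ lowers $\Phi$ by at least $1$.
\end{itemize}
\end{definition}

In a game with no improvement cycle, let $H\ge1$ bound the number of moves in an improvement path. Let $\rho\in(0,M]$ be a lower bound on what an improving move saves. If there is an ordinal potential with values in $\{0,1,\dots,F\}$, $F\ge1$, one can take $H=F$.

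Write $\mE_\epsilon$ for the set of pure $\epsilon$-Nash equilibria and $\mE_0$ for the set of pure Nash equilibria. Write $\mE^{\mathrm{av}}_\epsilon$ for the set of corners $s$ at which no move saves more than $\epsilon$ times the average cost $\frac1n\sum_jc_j(s)$.

\begin{proposition}\label{prop:descents}
The following descents exist.
\begin{center}\upshape
\renewcommand\arraystretch{1.2}
\begin{tabular}{llllll}
&Games&$\gamma$&Target&$L$&$\Delta$\\\hline
(a)&no improvement cycle&$\gaff$&$\mE_0$&$H$&$\rho/(2M)$\\
(b)&no improvement cycle&$\gaff$&$\mE_\epsilon$&$H$&$\epsilon/(2M)$\\
(c)&exact potential&$\gaff$&$\mE_\epsilon$&$nM/\epsilon$&$\epsilon/(2M)$\\
(d)&symmetric congestion, $\lambda$-bounded jumps&$\glog$&$\mE_\epsilon$&$\lambda n\log(nM)/\epsilon$&$\epsilon/(2\log M)$\\
(e)&singleton congestion&$\glog$&$\mE_\epsilon$&$nN$&$\epsilon/(2\log M)$\\
(f)&any congestion game&$\glog$&$\mE^{\mathrm{av}}_\epsilon$&$n\log(nM)/\epsilon$&$\epsilon/(2n\log M)$
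\end{tabular}
\end{center}
\end{proposition}

\begin{proof}
Under $\gaff$ the gain of a move is its saving divided by $2M$. Under $\glog$, with deterministic costs, it is $\log(c_i(s)/c_i(s'))/(2\log M)$. In both cases the moves of positive gain are the improving moves. From $s\notin\mE_\epsilon$ there is an \emph{$\epsilon$-move}, that is, a move saving more than $\epsilon c_i(s)\ge\epsilon$. Its gain exceeds $\epsilon/(2M)$ in the first case and $\epsilon/(2\log M)$ in the second.

For (a) and (b), let $\Phi(s)$ be the length of the longest improvement path from $s$. For (c), let $\Phi=(\phi-\min\phi)/\epsilon$. Any two corners are at most $n$ moves apart, so $\Phi\le nM/\epsilon$.

In a congestion game, $1\le\phi(s)\le\sum_jc_j(s)\le nM$. For (d) we follow \cite{CS}. Let $s\notin\mE_\epsilon$, and let $j$ be a player of largest cost, so that $c_j(s)\ge\phi(s)/n$. If $j$ has an $\epsilon$-move, it saves more than $\epsilon\phi(s)/n$. Otherwise, let player $i$ have an $\epsilon$-move to $\ell$. By symmetry $\ell\in\mS_j$. Each resource of $\ell$ has at most one more user in $(\ell,s_{-j})$ than in $(\ell,s_{-i})$. Hence
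\[
(1-\epsilon)c_j(s)\le c_j(\ell,s_{-j})\le\lambda c_i(\ell,s_{-i})<\lambda(1-\epsilon)c_i(s),
\]
and $c_i(s)>\phi(s)/(\lambda n)$. In either case some $\epsilon$-move multiplies $\phi$ by less than $1-\epsilon/(\lambda n)$. So $\Phi=(\lambda n/\epsilon)\log\phi$ is a descent.

For (e) we follow \cite{Ieong}. At most $\sum_i|\mS_i|\le N$ pairs of a resource $r$ and a positive load $x$ can occur. Replace each of the values $C_r(x)$ by its rank among the distinct ones. The improving moves do not change. The potential of the new game is an integer in $[0,nN]$, and we take it as $\Phi$.

For (f), a move that saves more than $\frac\epsilon n\sum_jc_j(s)$ multiplies both $\phi$ and the cost of the moving player by less than $1-\epsilon/n$. Take $\Phi=(n/\epsilon)\log\phi$.
\end{proof}

\section{Replicator-Like Dynamics for Games with a Descent}

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ with the following property. Consider a game and a reward map with an $(L,\Delta)$-descent to $\mE$, and put $V=NL/\Delta$. Let $\delta,\eta\in(0,\frac12]$, and let $b,\kappa\in(0,1)$ satisfy
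\begin{equation}\label{eq:parameters}
b\le\frac{c\,\delta^2}V,\qquad\kappa\Bigl(N^2\log^3\frac1\kappa+\log\frac1\eta\Bigr)\le\frac{c\,\delta b}n.
\end{equation}
Put $T=\lceil CV/(\delta\kappa b)\rceil$. Then, for every initial state and every $t_0\ge0$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=t_0}^{t_0+T-1}\Pp\bigl(d(Q(t),\mE)>\eta\bigr)\le\delta,
\end{equation}
and the first time at which $d(Q(t),\mE)\le\eta$ has expectation at most $2T$. The parameters can be chosen, with $b$ independent of $\eta$, so that
\begin{equation}\label{eq:T}
T=\OO\Bigl(\delta^{-6}\,nV^3\Bigl(N^2\log^3\frac V\delta+\log\frac1\eta\Bigr)\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
We shall take $C\ge1$ large, and then $c\le1/(2C)$ small. Until that choice is made, the constants in $\OO(\cdot)$ do not depend on $c$ or $C$. Put $\theta=\kappa^8$ and $\Lambda=\log(1/\theta)$. For small $c$, conditions \eqref{eq:parameters} give
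\begin{equation}\label{eq:standing}
b\le\tfrac14,\qquad nN^2\kappa\le b,\qquad n\kappa\Lambda\le b,\qquad\kappa b^2T\le2Cc\,\delta\le1,\qquad T\le\kappa^{-3}.
\end{equation}
In Steps 1--3 we assume that $Q(0)$ is within $\theta$ of a corner. Step 4 removes this assumption.

\medskip\noindent\emph{Step 1: a comparison process on corners and edges.}
Start $X$ at that corner. It shares with $Q$ the selected player and the type of each round, and it ignores mutations.

Suppose that $X(t)$ is a corner $s$ and that player $i$ reinforces $a_i$ in $Q$. Apply the same reinforcement to $X$. If $a_i=s_i$, then $X$ does not move. Otherwise $X$ enters the edge from $s$ to $(a_i,s_{-i})$ at a point $x_0\in[b/2,b]$. We call this a \emph{launch}.

After a launch, $X$ follows the mutation-free dynamic with coupled draws until $x\notin(\theta,1-\theta)$. It is then immediately rounded to the nearer end of the edge. Given the history up to the launch, $X$ thus performs an excursion in the sense of Section~\ref{sec:edge}. Each round is a step of it with probability $(1-\kappa)/n$. By Lemma~\ref{lem:edge}(iii), its duration $\sigma$ in rounds has conditional expectation $\OO(n\Lambda/b)$.

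During an excursion of player $i$, a \emph{collision} is a round of one of two kinds:
\begin{itemize}
\item player $i$ reinforces, and the profiles drawn by $Q$ and $X$ differ;
\item a player $j\ne i$ reinforces, and her own two draws differ.
\end{itemize}
A \emph{failure} is a collision, or the success of an excursion along a move of non-positive gain. After the first failure, $X$ completes its current excursion, if any, and then stays fixed. Let $\mG_t$ be the event that no failure occurs in the rounds before $t$.

Put $D(t)=d(Q(t),X(t))$ and $Y(t)=Z(t)+\kappa^4$. Before the first failure, every reinforcement contracts the distance between the two strategies of the selected player by a factor at most $1-b/2$. The initial error and each rounding contribute at most $\theta$, and $(T+1)\theta\le\kappa^4$. Hence
\begin{equation}\label{eq:DY}
D(t)\le Y(t)\qquad\text{on }\mG_t,\text{ for }t\le T.
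\end{equation}
Lemma~\ref{lem:Z} and \eqref{eq:standing} give
\begin{equation}\label{eq:Y}
\E[Y(t+1)-Y(t)\mid\mF_t]\le-\frac b{4n}Y(t)+2\kappa b^2,\qquad\E Y(t)\le5n\kappa b,\qquad\E Y(t)^2\le74n\kappa b^3.
\end{equation}
Given $\mF_t$, a launch in round $t$ has probability at most $\one_{\mG_t}D(t)/n$, and a collision has probability at most $2D(t)/n$.

\medskip\noindent\emph{Step 2: failures are unlikely and excursions take little time.}
Consider a launch in round $t<T$. That round is a reinforcement, so $Y(t+1)\le Y(t)$. By \eqref{eq:Y} and Proposition~\ref{prop:dynkin}(ii),
\[
\frac b{4n}\,\E\Bigl[\sum_{u=t+1}^{t+\sigma}Y(u)\Bigm|\mF_{t+1}\Bigr]\le Y(t)+2\kappa b^2\,\E[\sigma\mid\mF_{t+1}].
\]
By \eqref{eq:DY}, the conditional probability that the first failure is a collision during this excursion, before time $T$, is therefore at most $8Y(t)/b+\OO(n\kappa\Lambda)=8Y(t)/b+\OO(b)$. By Lemma~\ref{lem:edge}(i), a failure of the other kind has conditional probability at most $3b$. Summing over the possible rounds of the launch,
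\begin{equation}\label{eq:failure}
1-\Pp(\mG_T)\le\sum_{t<T}\E\Bigl[\frac{Y(t)}n\Bigl(\frac{8Y(t)}b+\OO(b)\Bigr)\Bigr]=\OO(\kappa b^2T).
\end{equation}
The expected number of launches before $T$ is at most $5\kappa bT$. Hence
\begin{equation}\label{eq:edges}
\E\,\#\{t<T:X(t)\notin\mS\}=\OO(n\kappa\Lambda T)=\OO(bT).
\end{equation}

\medskip\noindent\emph{Step 3: little time is spent at corners outside $\mE$.}
For each $s\notin\mE$, designate one move that has gain at least $\Delta$ and lowers $\Phi$ by at least $1$. Say that in this move player $i(s)$ adopts strategy $\ell(s)$. Let $J$ count the launches along designated moves before $T$.

A launch occurs only if there has been no failure, and so only if $\Phi$ has never increased along the corners visited by $X$. Hence at most $L$ of these $J$ excursions succeed. Each succeeds with conditional probability at least $\Delta/5$, by Lemma~\ref{lem:edge}(ii). It follows that $\E J\le5L/\Delta$.

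Call a time $t$ \emph{bad} if $\mG_t$ holds and $X(t)$ is a corner $s\notin\mE$. Put $U(t)=q_{i(s),\ell(s)}(t)$ at bad times and $U(t)=0$ at other times. Then $0\le U(t)\le Y(t)$ for $t\le T$, and
\[
\E J=\frac{1-\kappa}n\sum_{t<T}\E U(t).
\]
If $t$ is not bad, then $U(t+1)-U(t)\ge0$. If $t$ is bad, then either round $t$ is a launch, or $t+1$ is bad with the same corner. In both cases
\[
U(t+1)-U(t)\ge b^2\one_{\{i(s)\text{ mutates towards }\ell(s)\}}-bU(t)\one_{\{i(s)\text{ is selected}\}}-U(t)\one_{\{\text{launch}\}}.
\]
For $t<T$, the conditional expectation of the right side is at least $\kappa b^2/N-bU(t)/n-Y(t)^2/n$. Let $B$ be the number of bad times before $T$. Summing over $t$ and using \eqref{eq:Y},
\[
\frac{\kappa b^2}N\,\E B\le\E U(T)+2b\,\E J+\frac1n\sum_{t<T}\E Y(t)^2\le5n\kappa b+\frac{10bL}\Delta+74\kappa b^3T.
\]
Since $n\kappa\le1$, this gives $\E B=\OO(V/(\kappa b)+NbT)$. Together with \eqref{eq:failure} and \eqref{eq:edges},
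\begin{equation}\label{eq:shadow}
\frac1T\sum_{t<T}\Bigl(1-\Pp\bigl(\mG_t,\ X(t)\in\mE\bigr)\Bigr)=\OO\Bigl(\kappa b^2T+\frac V{\kappa bT}+Nb\Bigr)=\OO\Bigl(Cc\,\delta+\frac\delta C\Bigr).
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Let $h=\lceil2nb^{-1}\log(1/\eta)\rceil$. On the event $\mG_t\cap\{X(t)\in\mE\}$, apply Lemma~\ref{lem:settle} to $Q$ at time $t$. By \eqref{eq:DY} and \eqref{eq:Y}, the probability that this event holds and $d(Q(t+h),\mE)>\eta$ is at most $\kappa h+15n\kappa=\OO(c\delta)$. So the average of $\Pp(d(Q(t+h),\mE)>\eta)$ over $t<T$ is also $\OO(Cc\,\delta+\delta/C)$.

Now let $Q(0)$ be arbitrary. Apply Theorem~\ref{th:corner} with accuracy $\theta\le b/N$. It gives a time $T_0=\OO(N^2b^{-2}\log^3(1/\kappa))$ at which the state is within $\theta$ of a corner, except with probability $\OO(\theta+n\kappa bT_0)$. By \eqref{eq:parameters}, this probability is $\OO(c\delta)$. Apply the preceding estimate from time $T_0$, and count the first $T_0+h$ times as lost. Since $(T_0+h)/T\le\kappa b(T_0+h)=\OO(c\delta)$, there is an absolute constant $A\ge1$ such that
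\[
\frac1T\sum_{t<T}\Pp\bigl(d(Q(t),\mE)>\eta\bigr)\le A\Bigl(Cc+\frac1C\Bigr)\delta.
\]
Take $C=2A$, and then $c\le1/(2AC)$ small enough for \eqref{eq:standing}. This proves \eqref{eq:main} for $t_0=0$, and the Markov property gives it for every $t_0$. From any state, the process thus comes within $\eta$ of $\mE$ in fewer than $T$ rounds with probability at least $\frac12$. The expected hitting time is therefore at most $2T$.

For \eqref{eq:T}, take
\[
b=\frac{c\,\delta^2}V,\qquad\kappa=\frac{c'\delta b}{n\,\bigl(N^2\log^3(V/\delta)+\log(1/\eta)\bigr)},
\]
with $c'$ a small absolute constant. Let $\kappa_0\ge\kappa$ be the same expression without the term $\log(1/\eta)$. Since $N\le V$, we have $\log(1/\kappa_0)=\OO(\log(1/c')\log(V/\delta))$. The function $x\log^3(1/x)$ increases on $(0,e^{-3})$, so $\kappa N^2\log^3(1/\kappa)=\OO(c'\log^3(1/c'))\,\delta b/n$. Hence \eqref{eq:parameters} holds for small $c'$, and \eqref{eq:T} follows by substitution.
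\end{proof}

We now return to $\epsilon$-Nash equilibria.

\begin{corollary}\label{cor:ordinal}
Consider a game with no improvement cycle, for instance a Lyapunov game or an ordinal potential game. With the reward map $\gaff$ and suitable $b$ and $\kappa$,
\begin{equation}\label{eq:Teps}
T(\epsilon)=\OO\bigl(nV^3(N^2\log^3V+\log(M/\epsilon))\bigr),
\end{equation}
where $V=NHM/\max(\rho,\epsilon)$. In particular, for a fixed game and $\epsilon\to0$, the step $b$ can be kept fixed and $T(\epsilon)$ grows at most like $\log(1/\epsilon)$. In an exact potential game one can also take $V=nNM^2/\epsilon^2$.
\end{corollary}

\begin{corollary}\label{cor:congestion}
With the reward map $\glog$ and suitable $b$ and $\kappa$, the bound \eqref{eq:Teps} holds
\begin{itemize}
\item in symmetric congestion games with $\lambda$-bounded jumps, with $V=\lambda nN\log^2(nM)/\epsilon^2$;
\item in all singleton congestion games, with $V=nN^2(\log M)/\epsilon$.
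\end{itemize}
\end{corollary}

\begin{proof}[Proof of both corollaries]
Let $\eta=\epsilon/(4M)$. If $s\in\mE_{\epsilon/2}$ and $d(Q,s)\le\eta$, then, since $c_i(Q)\ge1$,
\[
c_i(e_\ell,Q_{-i})\ge c_i(\ell,s_{-i})-M\eta\ge(1-\tfrac\epsilon2)c_i(Q)-2M\eta\ge(1-\epsilon)c_i(Q).
\]
So $Q$ is an $\epsilon$-Nash equilibrium. Apply Theorem~\ref{th:main}, with this $\eta$ and $\delta=\frac12$, to rows (a)--(e) of Proposition~\ref{prop:descents}, with $\epsilon/2$ in place of $\epsilon$.
\end{proof}

A lazy version of the algorithm turns the time average \eqref{eq:main} into a guarantee for each round.

\begin{corollary}
Under the hypotheses of Theorem~\ref{th:main}, let the selected player skip her update with probability $\frac12$. Then $\Pp(d(Q(t),\mE)>\eta)\le2\delta$ for every $t\ge(T/\delta)^2$.
\end{corollary}

\begin{proof}
Let $p(u)$ be this probability at time $u$ for the original algorithm. We must bound $\E p(W)$, where $W$ is binomial with parameters $t$ and $\frac12$. The law of $W$ is unimodal, with atoms at most $t^{-1/2}$. For $0\le j<T$, its total variation distance from the law of $W+j$ is thus at most $jt^{-1/2}\le\delta$. By \eqref{eq:main}, $\E p(W)\le\delta+\E\frac1T\sum_{j<T}p(W+j)\le2\delta$.
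\end{proof}

The next proposition shows that the order $\log(1/\epsilon)$ in Corollary~\ref{cor:ordinal} is optimal for steps $b\le\frac12$. It also shows that Corollary~\ref{cor:congestion} fails for affine reward maps, such as the one suggested in \cite{BC}. Here $\gamma$ may take any values in $[0,1]$, and $\kappa\in[0,1]$ is arbitrary.

\begin{proposition}\label{prop:lower}
\emph{(i)} For one player with two strategies of costs $1$ and $2$, and any $b\le\frac12$, we have $T(\epsilon)\ge\frac1{2b}\log\frac1{4\epsilon}$.

\emph{(ii)} Let $n$ players choose among three resources of constant costs $1$, $2$ and $M=2^n+1$. If $n$ is large, then $T(1/10)\ge2^{n/3}/2$ for every affine $\gamma:[1,M]\to[0,1]$ and every $b\le1$.
\end{proposition}

\begin{proof}
(i) We may assume $\epsilon<\frac14$. Start with probability $x=\frac12$ on the worse strategy. An $\epsilon$-Nash equilibrium has $x\le\epsilon/(1-\epsilon)\le2\epsilon$, whereas $x(t)\ge\frac12(1-b)^t\ge\frac12e^{-2bt}$.

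(ii) Start every player at $(\frac12,\frac12,0)$. Let $Q'$ be the process in which the first resource costs $2$. Given the sequence of selected players, the $q_i'(t)$ are independent. They satisfy $\E q'_{i,1}(t)\le\frac12$, by symmetry between the first two resources. So the probability that $q'_{i,1}(t)\ge\frac34$ for all $i$ is at most $(2/3)^n$.

Give $Q$ and $Q'$ the same selections and mutations, and couple their drawn profiles as in Section~\ref{sec:general}. Since $|\gamma(1)-\gamma(2)|\le2^{-n}$, we have $d(Q(t),Q'(t))\le t2^{-n}$ as long as the profiles have agreed. They disagree before time $t$ with probability at most $t^22^{-n}$. A $\frac1{10}$-Nash equilibrium has $q_{i,1}\ge\frac89$ for all $i$. For $t=\lceil2^{n/3}\rceil$ and large $n$, one is therefore reached by time $t$ with probability at most $t^22^{-n}+(t+1)(2/3)^n$, which tends to $0$.
\end{proof}

Two questions remain open. We do not know whether the cubic dependence on $V$ in \eqref{eq:T} is necessary. For asymmetric congestion games, Theorem~\ref{th:main} and row (f) give a time polynomial in $n$, $m$, $1/\epsilon$ and $\log M$ with no condition on jumps, but the error is then relative to the average cost. We have not settled the conjecture of \cite{BC} for asymmetric games when the error is relative to each player's own cost. The long improvement paths of \cite{SV} suggest that it fails there.

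\appendix
\section{Results About Martingales}

We use two standard forms of optional stopping.

\begin{proposition}\label{prop:dynkin}
Let $(W_t)$ be an integrable process adapted to $(\mF_t)$, and let $\tau$ be a stopping time with $\E\tau<\infty$. Put $g_t=\E[W_{t+1}-W_t\mid\mF_t]$.
\begin{itemize}
\item[\emph{(i)}] If $W$ is bounded, then $\E W_\tau-\E W_0=\E\sum_{t<\tau}g_t$.
\item[\emph{(ii)}] If $W\ge0$ and $g_t\le-uW_t+v$ for constants $u,v\ge0$, then $u\,\E\sum_{t<\tau}W_t\le\E W_0+v\,\E\tau$.
\end{itemize}
Both statements also hold conditionally on $\mF_0$.
\end{proposition}

\begin{proof}
Stop the martingale $W_t-\sum_{j<t}g_j$ at $\min(\tau,t)$ and let $t\to\infty$. Use dominated convergence for (i). For (ii), use $W\ge0$ and monotone convergence.
\end{proof}

\end{document}
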